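# Nonparametric Separation of the Two Factors of a Multiplicative Stochastic Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a stochastic differential equation with diffusion coefficient $\epsilon\,\sigma_1(t,X_t)\sigma_2(t,Y_t)$, the quadratic variation shows only the product of the two factors. We ask whether the dependence of $\sigma_1$ on the state can be recovered from $n$ observations of one path when the hidden factor has no regularity in time. It can, provided that the hidden factor responds to the driving noise with a lag $\delta>0$. If this factor is bounded away from zero and infinity, the minimax rate is $\min\{1,\epsilon^{-1}[\log(2+n\delta)]^{-3/2}\}$, uniformly in $n$, $\epsilon$ and $\delta$. As the tails of the factor get heavier, the exponent falls from $3/2$ to $1$, and it reaches $1$ at log-normal tails.

**Keywords and phrases:** Multiplicative stochastic volatility; Identifiability; Nonparametric estimation; Minimax rate; Small noise.

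## 1 Introduction

Khlifa et al. (2016) gave conditions for existence and uniqueness, and estimated a drift parameter, for equations whose diffusion coefficient is the product of a local factor and a stochastic factor. Prakasa Rao (2024) took up the small noise version
$$dX_t=S(X_t)\,dt+\epsilon\,\sigma_1(t,X_t)\sigma_2(t,Y_t)\,dW_t,\qquad X_0=x_0,\quad 0\le t\le 1, \tag{1.1}$$
and obtained rates for a kernel estimator of the trend. In that work $\sigma_2$ is bounded and no dynamics are prescribed for the adapted process $Y$.

We ask whether, in such generality, the two factors can be told apart. Write $V_t=\sigma_2(t,Y_t)$. A function of $t$ alone can be moved from one factor to the other, and $\sigma_1$ is seen only along the path. The natural objects to estimate are therefore
$$\lambda(t,x)=\frac{\partial}{\partial x}\log\sigma_1(t,x),\qquad \Lambda_t=\int_0^t\lambda(s,X_s)\,ds, \tag{1.2}$$
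and, when $\sigma_1$ does not depend on time, the ratios $\sigma_1(y_2)/\sigma_1(y_1)$.

If $Y$ is only known to be adapted, nothing can be learned, because $\sigma_1(t,X_t)$ can be absorbed into $V_t$. We show that any positive lag in the response of $V$ to $W$ removes the ambiguity, even if the paths of $V$ are merely measurable. We also determine the minimax rate for every lag, from an adapted $Y$ at one end to an independent $Y$ at the other.

**Remarks 1.1:** The closest statistical work concerns the leverage effect. If $\log V$ is a semimartingale orthogonal to $W$, then $\lambda$ is the covariation of the log-volatility with $X$ per unit of quadratic variation. Wang and Mykland (2014) and Aït-Sahalia et al. (2017) estimate such covariations for semimartingale volatility. Chen et al. (2026) obtain the rate $n^{-1/(4H+2)}$ for a rescaled covariation under Volterra dynamics with index $H>0$. Dokuchaev (2015) gives pathwise estimators for diffusion coefficients of power type. Our results do not improve the polynomial rates available in regular models. They apply when no modulus of continuity is assumed, where we know of no earlier uniformly consistent estimator or lower bound.

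The exponent $3/2$ also occurs in differentially private counting. The prior in our lower bound is a Haar version of the binary tree mechanism of Dwork et al. (2010) and Chan et al. (2011). Bairaktari et al. (2026) proved that its maximal error $(\log n)^{3/2}$ is optimal; see also Harrison and Leeman (2026). Those lower bounds accumulate information over the levels of a tree, and Lemma 2.1(b) below is a version of that device. We use no theorem from those papers.

Below, $c$ and $C$ are positive constants, not always the same, which depend only on the numbers $L$ and $\alpha$ of Section 2 unless stated otherwise. For a random variable, $\xi=O(a)$ means that $\|\xi\|_p\le C_p\,a$ for every finite $p$.

## 2 Preliminaries

Let $W$ be a Wiener process for a filtration $(\mathcal F_t)$ satisfying the usual conditions, where $\mathcal F_0$ need not be trivial. We observe $X_{t_i}$ at $t_i=i/n$, $0\le i\le n$, and write $\Delta_iX=X_{t_i}-X_{t_{i-1}}$. Fix $L\ge2$ and $0\le\alpha<1$, and let $0<\epsilon\le1$ and $0\le\delta\le1$. We impose three conditions.

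$(A_1)$ The functions $S$, $\log\sigma_1$ and $\lambda$ are bounded by $L$ in absolute value and are $L$-Lipschitz in each argument.

$(A_2)$ $V$ is positive and $\|\log V_t\|_p\le Lp^{\alpha}$ for all $t$ and all $p\ge1$.

$(A_3)$ For every $u$, the restriction of $V$ to times $t\le u+\delta$ is $\mathcal B\otimes\mathcal F_u$-measurable.

In $(A_2)$, the value $\alpha=0$ means $e^{-L}\le V_t\le e^L$, and $\alpha=1/2$ allows log-normal volatility. In $(A_3)$, the value $\delta=0$ allows every progressively measurable $V$. The value $\delta=1$ covers every measurable $V$ independent of $W$, on including $V$ in $\mathcal F_0$. Expanding the exponential in a power series, we get from $(A_2)$
$$E\,e^{p|\log V_t|}\le\exp\big(Cp^{1/(1-\alpha)}\big),\qquad p\ge1. \tag{2.1}$$
Equation (1.1) has Lipschitz coefficients and is driven by the continuous martingale $\int V\,dW$, so it has a unique solution. Put
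$$\beta=\min(\alpha,1/2),\qquad r=\min\big\{1,\ \epsilon^{-1}[\log(2+n\delta)]^{\beta-3/2}\big\}. \tag{2.2}$$

For the rest of this section suppose that
$$n\delta\ge5^8\quad\text{and}\quad\epsilon\ge J^{\beta-3/2},\qquad\text{where } J=\lfloor\tfrac18\log_5(n\delta)\rfloor. \tag{2.3}$$
Let $q=5^J$, $\tau=q^4/n$, $\eta=q/n$ and $\kappa=J^{\beta-1}$. Since $q^8\le n\delta\le n$ and $J^3\le q$,
$$r\asymp\frac{\kappa}{\epsilon\sqrt J},\qquad \tau\le\min(\delta,\,q^{-4},\,\sqrt\eta),\qquad \epsilon\ge q^{-1/2}\ge\sqrt\tau. \tag{2.4}$$

A *window* is an interval $(k\tau,(k+1)\tau]\subset[0,1]$. Fix one window $(u,u+\tau]$ and let $\langle\cdot\rangle$ denote the time average over it. Cut the window into $q^3$ *cells* of length $\eta$. Each cell contains $q$ observation intervals.

Cutting the window into $5^\ell$ equal parts gives the intervals of *level* $\ell$. Let $\mathcal I$ consist of the intervals of levels $J,\dots,2J-1$. Then
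$$q\eta\le|I|\le\tau/q\quad(I\in\mathcal I),\qquad \sum_{I\in\mathcal I}|I|=J\tau. \tag{2.5}$$
The consecutive fifths $I_1,\dots,I_5$ of $I\in\mathcal I$ are unions of cells. Put $h_I=1_{I_2}-1_{I_4}$.

Let $z$ be a function on the window that is constant on cells. Let $M_I(z)$ be its **maximum** over an interval $I$ if $\alpha<1/2$, and its **mean** over $I$ if $\alpha\ge1/2$. With $\psi(x)=\kappa\arctan(x/\kappa)$, define
$$D_I(z)=2M_{I_3}(z)-M_{I_1}(z)-M_{I_5}(z),$$
$$H_z=\sum_{I\in\mathcal I}\psi(D_I(z))\,h_I,\qquad B(z)=\epsilon^2\sum_{I\in\mathcal I}\psi'(D_I(z))\int h_I^2\,e^{2z}\,dt. \tag{2.6}$$
Note that $|\psi|\le2\kappa$, $0<\psi'\le1$ and $|\psi''|\le J$, and that $D_I$ is $4$-Lipschitz for the supremum norm. Finally let $b=b_0J^\alpha$, where $b_0=b_0(L,\alpha)\ge4L$ is fixed in Lemma 2.2.

**Lemma 2.1.** *If $z$ is constant on cells and $|z|\le b$, then*
$$\text{(a)}\quad\langle H_z\rangle=0,\quad\langle H_z^4\rangle\le C\kappa^4J^2;\qquad\qquad\text{(b)}\quad B(z)\ge\frac{c\,\epsilon^2J\tau}{\langle1+z^2\rangle\langle e^{-2z}\rangle}.$$

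**Proof of (a):** Give the window the uniform distribution. The contributions of the $J$ levels to $H_z$ are martingale differences for the $5$-adic filtration, each bounded by $2\kappa$. Azuma's inequality gives the moment bound. ∎

**Proof of (b):** We first show that
$$\frac1{J\tau}\sum_{I\in\mathcal I}|I|\,|D_I(z)|\le C\kappa\,\langle1+z^2\rangle^{1/2}. \tag{2.7}$$
Suppose $\alpha<1/2$. The numbers $M_I-M_{I_j}$ are nonnegative, so $|D_I|\le2\sum_{j=1}^5(M_I-M_{I_j})$. Hence
$$|I|\,|D_I|\le10\Big(|I|M_I-\sum_{j=1}^5|I_j|M_{I_j}\Big).$$
The right side telescopes over the levels. Its sum is at most $20b\tau=20b_0\kappa J\tau$.

Suppose $\alpha\ge1/2$. The functions $2\cdot1_{I_3}-1_{I_1}-1_{I_5}$ are orthogonal, so Bessel's inequality gives $\sum_I|I|D_I^2\le30\tau\langle z^2\rangle$. Now (2.7) follows from the Cauchy–Schwarz inequality, since $\kappa=J^{-1/2}$.

In both cases $\sqrt{\psi'(x)}\ge(1+|x|/\kappa)^{-1}$. By Jensen's inequality and (2.7),
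$$\sum_I|I|\sqrt{\psi'(D_I)}\ge cJ\tau\langle1+z^2\rangle^{-1/2}.$$
Since $\int h_I^2\,dt=2|I|/5$, the Cauchy–Schwarz inequality also gives
$$\Big(\frac25\sum_I|I|\sqrt{\psi'(D_I)}\Big)^2\le\epsilon^{-2}B(z)\cdot J\tau\langle e^{-2z}\rangle.$$
The last two inequalities prove (b). ∎

Let $[y]_b$ be the point of $[-b,b]$ nearest to $y$. Define step functions $R$ and $Z$ on the window by setting, on each cell,
$$R^2=\frac1{\epsilon^2\eta}\sum_{i\text{ in the cell}}(\Delta_iX)^2,\qquad Z=[\log R]_b. \tag{2.8}$$
We compare $X$ with a process whose local factor is frozen at the start of the window. Put
$$G_t=\epsilon\,\sigma_1(u,X_u)\int_u^tV_s\,dW_s,\qquad\rho_t=\frac{\sigma_1(t,X_t)}{\sigma_1(u,X_u)},\qquad\lambda_*=\lambda(u,X_u),$$
so that $dX=S(X)\,dt+\rho\,dG$. Let $R^0$ and $Z^0$ be given by (2.8) with $G$ in place of $X$. Let $G^-$ be the step function equal, on each cell, to the value of $G$ at its left end.

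By $(A_1)$, (2.1), (2.4) and the Burkholder–Davis–Gundy inequality, the oscillations of $X$ and $G$ over $[s,t]\subset[u,u+\tau]$ are $O(\epsilon\sqrt{t-s})$. Consequently
$$\rho_t-\rho_s=O(\sqrt{t-s}),\qquad (X-G)_t-(X-G)_s=O\big(\sqrt{\tau(t-s)}\big). \tag{2.9}$$

The lag is used only in the next statement. Since $\tau\le\delta$, the whole path of $V$ on the window is $\mathcal F_u$-measurable. Therefore
$$\Delta_iG=\epsilon n^{-1/2}v_i\xi_i,\qquad v_i^2=n\,\sigma_1^2(u,X_u)\int_{t_{i-1}}^{t_i}V_t^2\,dt, \tag{2.10}$$
where $v_i>0$ is $\mathcal F_u$-measurable, and $\xi_i$ is standard normal, $\mathcal F_{t_i}$-measurable and independent of $\mathcal F_{t_{i-1}}$.

**Lemma 2.2.** *If $b_0$ is large enough, then on every cell*

(a) $P(|\log R^0|>b/2)\le Cq^{-36}$, $\ R^0=O(1)$ *and* $e^{|Z^0|}=O(1)$;

(b) $Z-Z^0=O(\sqrt\tau)$ *and* $e^{|Z|}=O(1)$. *Moreover, with the maximum taken over the window,*
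$$\big\|\max|Z-Z^0-\lambda_*G^-|\,\big\|_{12}\le Cq^{3/8}\sqrt\eta. \tag{2.11}$$

**Proof of (a):** Let the cell be $(s,s+\eta]$ and put
$$\Gamma=L+\frac14\log\Big(\frac1\eta\int_s^{s+\eta}e^{4|\log V_t|}\,dt\Big).$$
We have $(R^0)^2=q^{-1}\sum v_i^2\xi_i^2$. Jensen's inequality bounds its logarithm from below, and the Cauchy–Schwarz inequality bounds it from above:
$$-\Gamma+\frac1q\sum\log|\xi_i|\le\log R^0\le\Gamma+\frac14\log\Big(\frac1q\sum\xi_i^4\Big). \tag{2.12}$$
By (2.1) and Jensen's inequality, $Ee^{p\Gamma}\le\exp(Cp^{1/(1-\alpha)})$ for $p\ge4$. Taking $p=4J^{1-\alpha}$ gives $P(\Gamma>b/4)\le e^{(C-b_0)J}$, with $C$ independent of $b_0$. Each of the two sample means in (2.12) is an average of $q$ independent copies of a variable with all moments finite. It therefore differs from its expectation by more than $1$ with probability at most $Cq^{-36}$. The first claim follows for large $b_0$.

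The upper bound in (2.12) gives $R^0=O(1)$. For $p\le q/2$,
$$E\exp\Big(-\frac pq\sum\log|\xi_i|\Big)\le\big(E|\xi_1|^{-1/2}\big)^{2p}.$$
Thus any fixed negative moment of $R^0$ is bounded for all large $q$. For the remaining values of $q$ use $|Z^0|\le b$. ∎

**Proof of (b):** By (2.9) and $\epsilon\ge q^{-1/2}$, the increments in the cell satisfy
$$\Delta_iX-\rho_s\Delta_iG=O\big(1/n+\epsilon\sqrt{\eta/n}\big)=O\big(\epsilon\sqrt{\eta/n}\big).$$
The triangle inequality in $\mathbb R^q$ gives $R-\rho_sR^0=O(\sqrt\eta)$. The map $y\mapsto[\log y]_b$ is $e^b$-Lipschitz, and $e^b\le Cq^{1/8}$ because $\alpha<1$. Hence
$$Z=[\log R^0+\log\rho_s]_b+O(q^{1/8}\sqrt\eta).$$
Since $\log\rho_s=O(\sqrt\tau)$, we get $Z-Z^0=O(\sqrt\tau)$. It follows that $e^{|Z|}\le e^{|Z^0|}+e^b|Z-Z^0|=O(1)$.

We have $|\log\rho_s|\le2L\le b/2$. So $[\log R^0+\log\rho_s]_b=Z^0+\log\rho_s$ unless $|\log R^0|>b/2$, and the two sides never differ by more than $2|\log\rho_s|$. By (a), their difference has $L^{12}$ norm at most $C\sqrt\tau\,q^{-3/2}=C\sqrt\eta$.

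Taylor's formula and (2.9) give $\log\rho_s=\lambda_*G_s+O(\tau)$, and $\tau\le\sqrt\eta$. Thus $\|Z-Z^0-\lambda_*G^-\|_{12}\le Cq^{1/8}\sqrt\eta$ on each cell. Taking the maximum over $q^3$ cells costs a factor of at most $q^{1/4}$. ∎

## 3 Main Results

Let $\Theta(\alpha,\delta)$ be the class of models (1.1) satisfying $(A_1)$–$(A_3)$. When (2.3) holds, compute $Z$ on each window $(k\tau,(k+1)\tau]$ and put
$$\widehat\lambda_k=\frac1{B(Z)}\int_{k\tau}^{(k+1)\tau}H_Z\,dX,\qquad\widehat\Lambda_t=\tau\sum_{k\ge0:\ (k+1)\tau\le t}\widehat\lambda_k. \tag{3.1}$$
The function $H_Z$ is constant on cells, and the integral stands for the corresponding finite sum of observed increments. When (2.3) fails, put $\widehat\Lambda=0$.

The estimator is a robust regression of $D_I(Z)$ on $\int h_I\,dX$. Up to small errors, the noise on $I_2$ and $I_4$ reaches the volatility on $I_3$ and $I_5$ only through $\sigma_1$, so the slope is $\lambda$. The hidden factor can spoil any one level. By (2.7), however, its average effect over the $J$ levels is only of order $\kappa$, and pooling the levels gains a further factor $\sqrt J$.

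Recall the rate $r$ from (2.2).

**Theorem 3.1:** *For all $n\ge1$, $0<\epsilon\le1$ and $0\le\delta\le1$,*
$$\sup_{\Theta(\alpha,\delta)}E\Big(\sup_{0\le t\le1}|\widehat\Lambda_t-\Lambda_t|^2\Big)\le Cr^2. \tag{3.2}$$

**Theorem 3.2:** *For all $n\ge1$, $0<\epsilon\le1$ and $0\le\delta\le1$, every estimator $\widetilde\Lambda$ based on $X_{t_0},\dots,X_{t_n}$ satisfies*
$$\sup_{\Theta(\alpha,\delta)}P\big(|\widetilde\Lambda-\Lambda_1|\ge cr\big)\ge\frac14. \tag{3.3}$$
*This remains true when $S=0$ and $\sigma_1$ does not depend on $t$.*

Now let $\Theta^*(\delta)$ consist of the models in $\Theta(0,\delta)$ for which $\sigma_1$ does not depend on $t$. Fix $y_1<y_2$ and $\mu>0$. Put $F=\log(\sigma_1(y_2)/\sigma_1(y_1))$, and let $\Omega_0$ be the event that $X$ visits both $y_1-\mu$ and $y_2+\mu$.

**Theorem 3.3:** *Fix $\epsilon$. There is an estimator $\widehat F$ such that*
$$\lim_{K\to\infty}\ \limsup_{n\delta\to\infty}\ \sup_{\Theta^*(\delta)}P\big(\Omega_0,\ |\widehat F-F|>K[\log(n\delta)]^{-3/2}\big)=0. \tag{3.4}$$
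*Conversely, there is $c'>0$, depending on $\epsilon,x_0,y_1,y_2,\mu$ and $L$, such that for all large $n\delta$ every estimator $\widetilde F$ satisfies*
$$\sup_{\Theta^*(\delta)}P\big(\Omega_0,\ |\widetilde F-F|\ge c'[\log(n\delta)]^{-3/2}\big)\ge c'. \tag{3.5}$$

**Remarks 3.1:**

(i) Uniformly consistent estimation of $\Lambda$ is possible if and only if $\epsilon[\log(2+n\delta)]^{3/2-\beta}\to\infty$. For $\alpha=0$ and a factor independent of $W$, the condition is $\epsilon^{2/3}\log n\to\infty$. Small noise helps in estimating the trend, but it makes separation impossible at any sample size polynomial in $1/\epsilon$.

(ii) A continuous record determines $\Lambda$ exactly for every positive lag, even an unknown one. Use (3.1) with $n=2^j$ and with $n^{-1/2}$ in place of $\delta$. For large $j$ the bounds (3.2) apply and are at most $C\epsilon^{-2}j^{-2}$. They are summable, so $\widehat\Lambda\to\Lambda$ uniformly with probability one.

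(iii) The estimator uses $\epsilon$, $\delta$, $L$ and $\alpha$. Its numerical constants were chosen to keep the proofs short and are not tuned for practice.

## 4 Proofs of Theorems

**Proof of Theorem 3.1:** If (2.3) fails, then $r\ge c$, and (3.2) follows from $|\Lambda_t|\le L$. Assume (2.3) and fix the window starting at $u=k\tau$. Put $Q=\epsilon^2J\tau$. By (2.4) and Lemmas 2.1(b) and 2.2,
$$rQ\asymp\epsilon\kappa\sqrt J\,\tau,\qquad 1/B(Z)=O(1/Q),\qquad 1/B(Z^0)=O(1/Q). \tag{4.1}$$

Let $\mathcal G$ be generated by $\mathcal F_u$ and all the $|\xi_i|$ of the window. Then $Z^0$ and $H=H_{Z^0}$ are $\mathcal G$-measurable. By (2.10), the sign of $\xi_i$ is symmetric and independent of $\mathcal G\vee\mathcal F_{t_{i-1}}$. Let $H_i$ be the value of $H$ on $(t_{i-1},t_i]$, and write
$$\int H_Z\,dX=\int H\,dG+\int H\,d(X-G)+\int(H_Z-H)\,dX=T_1+T_2+T_3.$$

*The term $T_1$.* Suppose $a_i=O(a)$ is $\mathcal F_{t_{i-1}}$-measurable. Then the $H_ia_i\Delta_iG$ are martingale differences for the filtration $(\mathcal G\vee\mathcal F_{t_i})$. The window has $n\tau$ indices, so Lemma 2.1(a) gives
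$$\sum H_i^2a_i^2(\Delta_iG)^2\le\Big(\sum H_i^4\Big)^{1/2}\Big(\sum a_i^4(\Delta_iG)^4\Big)^{1/2}=O(a^2\epsilon^2\kappa^2J\tau).$$
By Burkholder's inequality,
$$\sum H_ia_i\Delta_iG=O(a\,rQ/\sqrt\tau). \tag{4.2}$$
In particular, $\zeta_k=T_1/B(Z^0)$ satisfies
$$\zeta_k=O(r/\sqrt\tau),\qquad E(\zeta_k\mid\mathcal G)=0. \tag{4.3}$$

*The term $T_2$.* By $(A_1)$ and (2.9),
$$\Delta_i(X-G)=S(X_u)/n+(\rho_{t_{i-1}}-1)\Delta_iG+O(\epsilon/n).$$
The first part contributes nothing, because $\langle H\rangle=0$. The second contributes $O(rQ)$, by (4.2) with $a=\sqrt\tau$. The third contributes $O(\epsilon\kappa\sqrt J\,\tau)$, by the Cauchy–Schwarz inequality and Lemma 2.1(a). Hence
$$T_2=O(rQ). \tag{4.4}$$

*The term $T_3$.* Put $X_I=\int h_I\,dX$ and $G_I=\int h_I\,dG$, so that
$$T_3=\sum_I\big[\psi(D_I(Z))-\psi(D_I(Z^0))\big]X_I,\qquad X_I=G_I+O(\sqrt{\tau|I|}).$$
Let $u_j$ be the left end of $I_j$. Both the maximum and the mean commute with the addition of constants, so
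$$M_{I_j}(Z^0+\lambda_*G^-)=\lambda_*G_{u_j}+M_{I_j}\big(Z^0+\lambda_*(G^--G_{u_j})\big).$$
Given $\mathcal G$, the last term depends only on the signs of the $\xi_i$ in $I_j$. Furthermore,
$$2G_{u_3}-G_{u_1}-G_{u_5}=G_I+(G_{u_2}-G_{u_1})-(G_{u_4}-G_{u_3}).$$
It follows that
$$D_I(Z^0+\lambda_*G^-)-D_I(Z^0)=\lambda_*G_I+U_I,$$
where, given $\mathcal G$, the variable $U_I$ depends only on the signs in $I_1\cup I_3\cup I_5$. Also $|U_I|$ is at most $C$ times the oscillation of $G$ on $I$, so $U_I=O(\sqrt{|I|})$. By (2.11) and (2.5),
$$\|D_I(Z)-D_I(Z^0)-\lambda_*G_I-U_I\|_{12}\le Cq^{-1/8}\sqrt{|I|}. \tag{4.5}$$

By Taylor's formula for $\psi$, the $I$-th term of $T_3$ equals
$$\psi'(D_I(Z^0))\,(\lambda_*G_I+U_I)\,G_I \tag{4.6}$$
up to an error whose $L^4$ norm is at most
$$C|I|\big(q^{-1/8}+J\sqrt{|I|}+\sqrt\tau\big)\le C|I|q^{-1/8}.$$
Since $G_I$ involves only the signs in $I_2\cup I_4$, the conditional mean of (4.6) given $\mathcal G$ is
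$$\lambda_*\,\epsilon^2\,\psi'(D_I(Z^0))\int h_I^2(R^0)^2\,dt.$$
Here $(R^0)^2$ can be replaced by $e^{2Z^0}$, because Lemma 2.2(a) gives $\|(R^0)^2-e^{2Z^0}\|_4\le C/q$.

Within one level, the variables (4.6) are conditionally independent given $\mathcal G$, and each is $O(|I|)$. Their conditionally centred sum is thus $O((\sum|I|^2)^{1/2})=O(\tau q^{-1/2})$. Adding the $J$ levels, we obtain
$$\|T_3-\lambda_*B(Z^0)\|_4\le CJ\tau q^{-1/8}\le CrQ. \tag{4.7}$$
The last inequality holds because $r\epsilon^2\ge cJ^{-3}$.

*The denominator.* By (4.5), $\|D_I(Z)-D_I(Z^0)\|_{12}\le C\sqrt{|I|}$. Together with Lemma 2.2 and (2.5), this gives
$$\|B(Z)-B(Z^0)\|_6\le C\epsilon^2\sum_I|I|\big(J\sqrt{|I|}+\sqrt\tau\big)\le CQ\sqrt\tau. \tag{4.8}$$

*Summation over the windows.* We have the identity
$$\widehat\lambda_k-\lambda_*-\zeta_k=\frac{T_2+T_3-\lambda_*B(Z^0)+(\lambda_*+\zeta_k)\big(B(Z^0)-B(Z)\big)}{B(Z)}.$$
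By (4.1), (4.3), (4.4), (4.7), (4.8) and Hölder's inequality, its $L^2$ norm is at most $C(r+\sqrt\tau)\le Cr$.

By (4.3), the $\zeta_k$ are martingale differences for $(\mathcal F_{(k+1)\tau})$, and there are at most $1/\tau$ of them. Doob's inequality shows that, for any $\mathcal F_{k\tau}$-measurable weights with $|w_k|\le1$,
$$\Big\|\max_{l}\Big|\tau\sum_{k\le l}w_k\big(\widehat\lambda_k-\lambda(k\tau,X_{k\tau})\big)\Big|\,\Big\|_2\le Cr. \tag{4.9}$$
Take $w_k=1$. The supremum over $t$ of the difference between $\Lambda_t$ and its Riemann sum is $O(\sqrt\tau)$, so (3.2) follows. ∎

**Proof of Theorem 3.2:** We apply Le Cam's two-point method to two models with a common random ingredient $g$.

*Construction.* Put $d=\lceil n\delta\rceil+1$ and choose the integer $m$ with $d\le2^{m-1}<2d$. Then $m\le C\log(2+n\delta)$. Let $N$ be the least multiple of $2^{m-1}$ with $N\ge n$, so that $N\le5n$.

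Split $\{1,\dots,N\}$ into blocks of length $2^{m-1}$. The indicators of the blocks, together with the Haar vectors of each block, with entries $0,\pm1$, form an orthogonal basis $\mathcal H$ of $\mathbb R^N$. Every index lies in the supports of exactly $m$ basis vectors. So if $|e|$ is the size of the support of $e$, then $\sum_e|e|=mN$.

Let $\gamma_e$, $e\in\mathcal H$, be independent $\mathcal F_0$-measurable variables with density $\pi(y)$ proportional to $(1-y^2)_+^4$. Put
$$g=\kappa_0\sum_{e\in\mathcal H}\gamma_e\,e,\qquad\kappa_0=\tfrac12m^{\beta-1}.$$
By Khintchine's inequality,
$$\|g_i\|_p\le\kappa_0\min(m,\sqrt{pm})\le\kappa_0m^{1-\beta}p^\beta\le p^\alpha/2.$$

Let $\varphi(x)=\arctan(x-x_0)$, $0<\theta\le1/4$ and $i'=\max(i-d,0)$. Take $S=0$ and, for $t_{i-1}<t\le t_i$, define

- Model 0: $\ \sigma_1=1$ and $\log V_t=g_i+\theta\varphi(X_{t_{i'}})$;
- Model 1: $\ \sigma_1=e^{\theta\varphi}$ and $\log V_t=g_i$.

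Set $V_0=1$ in both. Both models belong to $\Theta(\alpha,\delta)$, since $t_{i'}\le\max(t_{i-1}-\delta,0)$. Let $P_0$ and $P_1$ be the laws of the observations. We claim that
$$\|P_0-P_1\|_{TV}\le C\theta/r. \tag{4.10}$$

*From Model 0 to the Euler scheme of Model 1.* For $x\in\mathbb R^N$ put $\Phi_i(x)=\varphi(x_{i-1})-\varphi(x_{i'})$. For $0\le\vartheta\le\theta$ define recursively, starting from $x_0$,
$$z_i=g_i+\vartheta\Phi_i(x),\qquad x_i=x_{i-1}+\epsilon n^{-1/2}e^{z_i+\theta\varphi(x_{i'})}\xi_i,\qquad1\le i\le N,$$
where the $\xi_i$ are independent standard normal variables, independent of $g$. At $\vartheta=0$ the law of $(x_1,\dots,x_n)$ is $P_0$. At $\vartheta=\theta$ it is the law $\widetilde P_1$ of the Euler scheme of Model 1.

For fixed $z$, let $k(x,z)$ be the product of the Gaussian transition densities in the second recursion. It does not involve $\vartheta$, and $\int k(x,z)\,dx=1$. Let $z_e$ and $\Phi_e$ denote coordinates in the basis $\mathcal H$. For fixed $x$ the map $g\mapsto z$ is a translation, so the pair $(x,z)$ has density
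$$p_\vartheta(x,z)=\text{const}\cdot k(x,z)\prod_{e\in\mathcal H}\pi\Big(\frac{z_e-\vartheta\Phi_e(x)}{\kappa_0}\Big),$$
with a constant free of $\vartheta$.

The function $\Phi$ is bounded, and $\pi$ is twice continuously differentiable with compact support. We may therefore differentiate $\int p_\vartheta=1$ twice under the integral sign. Both derivatives of $p_\vartheta$ vanish where $p_\vartheta=0$. Hence the Fisher information is
$$\mathcal J(\vartheta)=-E\,\partial_\vartheta^2\log p_\vartheta=-\kappa_0^{-2}\sum_eE\big[(\log\pi)''(\gamma_e)\,\Phi_e^2\big]\le C\kappa_0^{-2}\sum_e\|\Phi_e\|_4^2.$$
The last step uses the fact that $(\log\pi)''(y)=-8(1+y^2)/(1-y^2)^2$ is square integrable under $\pi$.

By Burkholder's inequality and (2.1), $\|x_i-x_j\|_4\le C\epsilon\sqrt{|i-j|/n}$. Therefore
$$\|\Phi_i-\Phi_j\|_4\le C\epsilon\sqrt{|i-j|/n},\qquad\|\Phi_i\|_4\le C\epsilon\sqrt{d/n}.$$
Use the first bound for the Haar vectors and the second for the block indicators. In both cases $\|\Phi_e\|_4^2\le C\epsilon^2|e|/n$. Thus
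$$\mathcal J(\vartheta)\le C\epsilon^2m/\kappa_0^2\le C\epsilon^2m^{3-2\beta}\le Cr^{-2}.$$
Since $\int|\partial_\vartheta p_\vartheta|\le\mathcal J(\vartheta)^{1/2}$, integration over $\vartheta$ gives
$$\|P_0-\widetilde P_1\|_{TV}\le C\theta/r. \tag{4.11}$$

*From the Euler scheme to Model 1.* Given $g$, both are Markov chains. Put $\nu_i=\epsilon^2e^{2g_i}/n$ and consider step $i$ from a point $x$. In Model 1 this step is the diffusion $d\widetilde X=\sigma_1(\widetilde X)\,dW$ run for time $\nu_i$. Apply to both steps the bijection
$$y\mapsto\nu_i^{-1/2}\int_x^y\frac{dv}{\sigma_1(v)}.$$

By Itô's formula, $\int_x^{\widetilde X}dv/\sigma_1(v)$ is a Wiener process plus a drift $-\sigma_1'(\widetilde X)/2$, which is bounded by $C\theta$. By Girsanov's theorem, the transformed exact step has Kullback divergence at most $C\theta^2\nu_i$ from $N(0,1)$.

The transformed Euler step is $\Psi(\xi)$, where $\xi$ is standard normal, $\Psi(0)=0$ and
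$$\Psi'(\xi)=\sigma_1(x)\big/\sigma_1\big(x+\sigma_1(x)\sqrt{\nu_i}\,\xi\big).$$
This derivative is bounded away from zero, and $|\Psi'(\xi)-1|\le C\theta\sqrt{\nu_i}\,|\xi|$. By Gaussian integration by parts, the divergence of $\Psi(\xi)$ from $N(0,1)$ is
$$E\Big[\frac{\Psi^2-\xi^2}2-\log\Psi'\Big]=E\Big[\frac{(\Psi-\xi)^2}2+\Psi'-1-\log\Psi'\Big]\le C\theta^2\nu_i.$$

The squared Hellinger distance is at most the divergence. By the triangle inequality, the two transition laws have Hellinger affinity at least $1-C\theta^2\nu_i$, uniformly in $x$. Integrating out one step at a time, we find that the two chains have affinity at least $1-C\theta^2\sum_{i\le n}\nu_i$. Averaging over $g$ gives
$$\|\widetilde P_1-P_1\|_{TV}\le C\theta\Big(E\sum_{i\le n}\nu_i\Big)^{1/2}\le C\theta.$$
Since $r\le1$, this and (4.11) prove (4.10).

*Conclusion.* Take $\theta=c_0r$, with $c_0\le1/4$ so small that the bound (4.10) is at most $1/4$. In Model 0 we have $\Lambda_1=0$. In Model 1, Doob's inequality shows that
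$$\Lambda_1=\theta\int_0^1\frac{dt}{1+(X_t-x_0)^2}\ge2c_1\theta$$
with probability at least $3/4$, for a constant $c_1>0$. Now
$$P_0(\widetilde\Lambda>c_1\theta)+P_1(\widetilde\Lambda\le c_1\theta)\ge3/4.$$
So either the first probability is at least $1/4$ or the second is at least $1/2$. In either case, one of the two models has an error of at least $c_1\theta$ with probability at least $1/4$. ∎

**Remarks 4.1:** For $\alpha=0$ the lower bound holds even if $Y$ must be continuous and adapted to the filtration of $W$, as in Prakasa Rao (2024). Let $\chi$ be a continuous function with period $1$ and mean $1$, such that $\chi(0)=0$ and $0\le\chi\le1.1$. In both models replace $V_t^2$ by $1+(V_t^2-1)\chi(nt)$. The new factor is continuous and satisfies $|\log V|\le2$. The integrals of $V^2$ over the observation intervals are unchanged, so $P_0$ and $P_1$ are unchanged. Each error probability is an average over $g$, so some deterministic value of $g$ makes it at least as large. We may then take $Y=V$.

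**Proof of Theorem 3.3:** In this proof constants may also depend on $\epsilon,x_0,y_1,y_2$ and $\mu$. For large $n\delta$, condition (2.3) holds and $r\asymp[\log(n\delta)]^{-3/2}$.

Split $[y_1,y_2]$ into $\lceil\tau^{-1/4}\rceil$ bins of equal length $\omega$. Then $\omega\le C/q\le Cr$. Call the values $X_{k\tau}$ at the left ends of the windows *starting points*. For $j\ge1$ let $m_j=\lceil\omega/(j\tau)\rceil$. Put $w_{jk}=1$ if $X_{k\tau}$ lies in a bin and is one of the first $m_j$ starting points in that bin, and put $w_{jk}=0$ otherwise. These weights are $\mathcal F_{k\tau}$-measurable. Define
$$F_j=\frac\omega{m_j}\sum_kw_{jk}\widehat\lambda_k.$$
Let $\hat\jmath$ be the least $j$ for which every bin contains at least $m_j$ starting points, and put $\widehat F=F_{\hat\jmath}$. If there is no such $j$, put $\hat\jmath=\infty$ and $\widehat F=0$.

On $\{\hat\jmath=j\}$, the sum $(\omega/m_j)\sum_kw_{jk}\lambda(X_{k\tau})$ is within $C\omega$ of $F=\int_{y_1}^{y_2}\lambda(y)\,dy$. Since $\omega/m_j\le j\tau$, inequality (4.9) and Chebyshev's inequality give
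$$P\big(\hat\jmath\le j_0,\ |\widehat F-F|>Kr\big)\le Cj_0^3/K^2. \tag{4.12}$$

It remains to bound $\hat\jmath$ on $\Omega_0$. For each subinterval of $[y_1,y_2]$, divide the time that $X$ spends in it by its length, and let $\ell_*$ be the infimum of these ratios. We claim that
$$\lim_{a\downarrow0}\ \sup_\delta\ \sup_{\Theta^*(\delta)}P(\Omega_0,\ \ell_*<a)=0. \tag{4.13}$$
The process $S(X)/(\epsilon\sigma_1(X)V)$ is uniformly bounded. Hence the density of $P$ with respect to the Girsanov measure that removes the drift has a bounded second moment, and it suffices to prove (4.13) under that measure.

Under it, $X$ is a Brownian motion run by a clock whose speed is at most $e^{4L}$. On $\Omega_0$ this Brownian motion completes a passage between $y_1-\mu$ and $y_2+\mu$. By the first Ray–Knight theorem (Revuz and Yor (1999), Chapter XI), the local time of its first such passage, read from the end point to the starting point, is a squared Bessel process of dimension two started at zero. Its minimum over $[y_1,y_2]$ is therefore almost surely positive, and the law of this minimum does not depend on the model. On $\Omega_0$, $\ell_*$ is at least $e^{-4L}$ times this minimum. This proves (4.13).

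The oscillation of $X$ on a window is $O(\sqrt\tau)$, while $\omega\asymp\tau^{1/4}$. So, with probability tending to one uniformly, it is less than $\omega/3$ on every window. A window in which $X$ visits the middle third of a bin then has its starting point in that bin. Each bin thus contains at least $\ell_*\omega/(3\tau)-1$ starting points. This number is at least $m_{j_0}$ when $\ell_*\ge6/j_0$ and $\omega/\tau\ge2j_0$. Now (3.4) follows from (4.12) and (4.13), on letting $n\delta$, then $K$, and then $j_0$ tend to infinity.

For (3.5) use Models 0 and 1 with $\alpha=0$. The values of $F$ in these models are $0$ and $F^{(1)}=\theta(\varphi(y_2)-\varphi(y_1))$. Let $\Omega_n\subset\Omega_0$ be the event that some observation lies below $y_1-\mu$ and another lies above $y_2+\mu$.

In Model 0, $X$ is a Brownian motion run by a clock whose speed lies between two positive constants. It visits both $y_1-2\mu$ and $y_2+2\mu$ with probability bounded below, and its largest oscillation between observations tends to zero in probability. Hence $P_0(\Omega_n)\ge c_2>0$ for large $n$. Take $\theta=c_0r$, with $c_0$ so small that the bound (4.10) is at most $c_2/2$. Then
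$$P_0\big(\Omega_n,\ \widetilde F>F^{(1)}/2\big)+P_1\big(\Omega_n,\ \widetilde F\le F^{(1)}/2\big)\ge c_2/2,$$
and (3.5) follows. ∎
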